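\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{^{\top}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\title{\bf On distributions whose linear combinations are all unified skew-normal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask whether a random vector must be unified skew-normal if all its linear combinations are, with common truncation parameters and latent correlation matrix. The answer is negative whenever a non-trivial permutation of the latent variables preserves these two parameters. For every value of the two parameters, we describe all distributions with this property, up to the admissible size of a normal component, and give a necessary and sufficient condition for a positive answer. Distinct truncation parameters ensure a positive answer, and bivariate projections always detect the exceptions. With exchangeable latent variables, the distributions are indexed by hyperbolic polynomials, and the unified skew-normal ones correspond to products of linear factors.
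\end{abstract}

\noindent\emph{Keywords:} Characterization, Cram\'er--Wold device, Hyperbolic polynomial, Latent variable, Non-identifiability, Unified skew-normal distribution.

\section{Linear Combinations of Unified Skew-Normal Variables}

\subsection{General background}

A random vector is normal as soon as all its linear combinations are normal. For other families, the analogous statement is not a consequence of the Cram\'er--Wold theorem. The projections do determine the joint distribution, but they need not place it in the family; \citet{Mar83} showed that they do not for stable laws. The problem also differs from that of \citet{FMR22}, who assume membership of a family and ask which projections identify the member.

For the skew-normal family, a characterization by linear combinations was obtained by \citet{GH02}; see also \citet[Chapter~5]{AC14}. That family involves one latent variable. The closed skew-normal of \citet{GDG04} and the essentially equivalent unified skew-normal (SUN) of \citet{AA06} involve $m\ge1$ of them, and remain closed under linear transformations. A converse is immediate if the parameters of each linear combination are assumed to be those implied by some joint member of the family; compare \citet{GDG04}. We are not aware of a result for $m>1$ without this assumption.

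There is a specific reason for doubt. \citet{WAAG23} pointed out that a SUN distribution is unchanged when its latent variables are permuted. Each linear combination may therefore label the latent variables in its own way, and it is not clear that the labels can be made to agree across directions.

\subsection{Notation, an example and the aim of this note}\label{sec-aim}

Let $\tau\in\R^m$ and let $\Gamma$ be a positive definite correlation matrix; we call $(\tau,\Gamma)$ the selection \emph{mechanism}. Take $U\sim\mathcal N_m(0,\Gamma)$, with distribution function $\Phi_m(\cdot\,;\Gamma)$, and put $V=(U\mid U+\tau>0)$. Define
\begin{equation}\label{FL}
 F(x)=\frac{\Phi_m(\tau+x;\Gamma)}{\Phi_m(\tau;\Gamma)},\qquad
 q(x)=x\T\Gamma^{-1}x,\qquad
 L(x)=e^{q(x)/2}F(x)=\E\,e^{x\T\Gamma^{-1}V}.
\end{equation}
The last expression shows that $L$ and $F$ extend to entire functions on $\C^m$. The moment generating function of $\mathcal{SUN}_{d,m}(\xi,\Omega,\Delta,\tau,\Gamma)$ can be written as
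\begin{equation}\label{sun}
 M(t)=\exp\bigl(\xi\T t+\tfrac12t\T\Psi t\bigr)\,L(Bt),\qquad t\in\R^d,
\end{equation}
where $B=\Delta\T\omega$, $\Psi=\Omega-B\T\Gamma^{-1}B$ and $\omega$ is the diagonal matrix of scale parameters \citep{AA06}. All $\xi\in\R^d$, all $B\in\R^{m\times d}$ and all positive definite $\Psi$, written $\Psi>0$, are admissible.

We say that a random vector $Y\in\R^d$ is \emph{weakly SUN} with mechanism $(\tau,\Gamma)$ if $t\T Y$ is univariate SUN with this mechanism for every $t\ne0$. Nothing is assumed about how location, scale and skewness depend on $t$. By (\ref{sun}), every SUN vector is weakly SUN.

For an example of a different type, take $m=2$, $\tau=0$ and $\Gamma=I_2$. If $\Theta$ is uniform on $(0,\pi/4)$, the identity $2T(s,1)=\Phi(s)\Phi(-s)$ for the function of \citet{Owe56} gives
\[
 L(s,-s)=4e^{s^2}\Phi(s)\Phi(-s)=\E\exp\{\tfrac12s^2(1-\tan^2\Theta)\}.
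\]
Now let $\Theta$, $X_0\sim\mathcal N_d(\xi,\Psi)$ and $X_1\sim\mathcal N_d(0,\Sigma)$ be independent, and put
\begin{equation}\label{ex}
 Y=X_0+(1-\tan^2\Theta)^{1/2}X_1.
\end{equation}
The moment generating function of $Y$ is (\ref{sun}) with $Bt$ replaced by $(t\T\Sigma t)^{1/2}(1,-1)\T$. Hence $Y$ is weakly SUN. The symmetric polynomials of the two skewness coefficients are polynomials in $t$, but no labelling makes the coefficients linear if $\Sigma$ has rank at least~2. We shall see that $Y$ is then not SUN, whatever number of latent variables is allowed.

Our aim is to find all examples, for every mechanism. Section~\ref{sec-main} gives the classification. Section~\ref{sec-further} applies it to the constraints and the latent structures considered by \citet{WAAG23}.

\section{Classification of the Weakly SUN Distributions}\label{sec-main}

The first three lemmas describe when two univariate SUN distributions agree apart from location and a normal component. The next two provide the means of constructing multivariate distributions.

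\begin{lemma}\label{lem-basic}
(a) On $\R^m$, $\log L$ is convex and $\log F$ is strictly concave.
(b) For each $x\in\R^m$ there is an integer $k\ge0$ such that $s^k|L(isx)|$ has a finite positive limit as $s\to\infty$.
\end{lemma}

\begin{proof}
(a) The function $\log L$ is a cumulant generating function, and $\log F$ is concave by \citet{Pre73}. If $\log F$ were affine on a segment, analyticity would make it affine on a line, and so constant there, since it is bounded above. But $F$ tends to $0$ at one end, at least, of every line.

(b) Put $a=\Gamma^{-1}x$ and $S=\{j:a_j\ne0\}$. On the positive orthant, the density $g$ of $V+\tau$ is a multiple of a normal density. One integration by parts in each variable of $S$ yields
\[
 \prod_{j\in S}(-isa_j)\int_{v\ge0}e^{isa\T v}g(v)\,dv
 =\sum_{A\subseteq S}\int_{\{v\ge0,\ v_{S\setminus A}=0\}}e^{isa\T v}\Bigl(\prod_{j\in A}\partial_j\Bigr)g(v),
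\]
with Lebesgue measure on each face. The term $A=\emptyset$ is a positive constant, and the others tend to $0$ by the Riemann--Lebesgue lemma.
\end{proof}

Call a pair $\ell=(a,b)\in\R\times\C$ a \emph{letter}, with intercept $a$ and slope $b$, and put $k_\ell(s)=b\,\phi(a+bs)$, where $\phi$ is the $\mathcal N(0,1)$ density. Thus $k_{-\ell}=-k_\ell$, and $k_\ell=0$ if $b=0$. To each finite word $w$ of letters we attach an iterated integral by
\[
 J_\emptyset=1,\qquad J_{\ell w}(s)=\int_0^sk_\ell(u)J_w(u)\,du .
\]
Let $\mathcal E$ be the set of polynomials $\eta(s)=\alpha s+\beta s^2$ with complex coefficients. The next lemma is an instance of a known principle for iterated integrals \citep{DDMS11}; we adapt the usual argument.

\begin{lemma}\label{lem-ind}
Let $\mathcal A$ be a finite set of letters with non-zero slopes, no two of them opposite. The functions $e^{\eta}J_w$, for $\eta\in\mathcal E$ and words $w$ over $\mathcal A$, are linearly independent over $\C$.
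\end{lemma}

\begin{proof}
Let $\mathcal R$ be the ring of finite sums $\sum_{\eta\in\mathcal E}\rho_\eta e^\eta$ with rational functions $\rho_\eta$. Dividing such a sum by one of its terms and differentiating removes exactly one term, since $\rho'+\eta'\rho\ne0$ when $\rho\neq0$ and $\eta\ne0$. By repetition, the representation as a sum is unique, and every non-zero ideal of $\mathcal R$ which is closed under differentiation contains $1$. It suffices to show that the $J_w$ are independent over $\mathcal R$.

Order the words by length and then lexicographically. Suppose that non-trivial relations $\sum_{w\le w_0}\theta_wJ_w=0$ exist, and take $w_0$ minimal. In the derivative of such a relation, $J_w$ has coefficient $\theta_w'+\sum_\ell\theta_{\ell w}k_\ell$. The possible values of $\theta_{w_0}$ therefore form a non-zero ideal closed under differentiation, and we may take $\theta_{w_0}=1$. The derivative of this relation is trivial, by minimality. Hence $\theta_w$ is constant for all words as long as $w_0$. Clearly $w_0\neq\emptyset$; writing $w_0=\ell_0w$, we obtain
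\[
 \theta_w'=-\sum_{\ell\in\mathcal A}\theta_{\ell w}k_\ell ,
\]
with constant coefficients and $\theta_{\ell_0w}=1$. The $k_\ell$ are non-zero multiples of $\exp(-abs-b^2s^2/2)$, and these exponents are distinct. So $\rho'+\eta'\rho$ is a non-zero constant for some rational $\rho$ and some $\eta$ of degree $2$. This is impossible: a pole of $\rho$ produces a pole, and a non-zero polynomial $\rho$ produces a polynomial of positive degree.
\end{proof}

To apply this to $F$, put, for $S\subseteq\{1,\dots,m\}$ and $j\notin S$,
\[
 C_S(v)=\Pr(U_l\le v_l\text{ for all }l\notin S\mid U_S=v_S),\qquad
 r_{j|S}(v)=\frac{v_j-\E(U_j\mid U_S=v_S)}{\mathrm{Var}(U_j\mid U_S)^{1/2}}.
\]
The $r_{j|S}$ are real linear forms, and $C_S$ is a normal distribution function evaluated at these forms. The chain rule gives, for $x\in\C^m$,
\begin{equation}\label{rec}
 \frac{d}{ds}C_S(\tau+sx)=\sum_{j\notin S}k_{\ell(j,S)}(s)\,C_{S\cup\{j\}}(\tau+sx),
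 \qquad \ell(j,S)=\bigl(r_{j|S}(\tau),r_{j|S}(x)\bigr).
\end{equation}
Since $C_{\{1,\dots,m\}}=1$, repeated integration expresses $C_S(\tau+sx)$, and in particular $F(sx)$, as a finite linear combination of the $J_w$. Its coefficients and intercepts do not depend on $x$, and its slopes are real linear forms in $x$.

Let $\tilde F,\tilde q,\tilde L$ refer to a second mechanism, of dimension $\tilde m$, possibly equal to the first. For $x\in\C^m$ and $y\in\C^{\tilde m}$, write $x\sim y$ if $F(sx)=e^{\eta(s)}\tilde F(sy)$ for some $\eta\in\mathcal E$ and all $s$. The complexification of a real subspace $W$ is denoted $W^\C$.

\begin{lemma}\label{lem-rigid}
There are finitely many subspaces $W_\alpha\subseteq\R^m$ and real linear maps $T_\alpha:W_\alpha\to\R^{\tilde m}$ such that $x\sim y$ if and only if $x\in W_\alpha^\C$ and $y=T_\alpha x$ for some $\alpha$. On $W_\alpha$ we have $\tilde F\circ T_\alpha=F$, $\tilde q\circ T_\alpha=q$ and $\tilde L\circ T_\alpha=L$.
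\end{lemma}

\begin{proof}
Fix $x\sim y$ and expand $F(sx)$ and $\tilde F(sy)$ as above. Discard the words containing a zero slope, and change signs so that the remaining letters lie in an alphabet as in Lemma~\ref{lem-ind}. The empty word has coefficient $1$ in both expansions. Lemma~\ref{lem-ind} then shows that $\eta=0$ and that each word has the same total coefficient on both sides.

The slopes come from a fixed finite list of real linear forms in $(x,y)$. Let $E\subseteq\R^{m+\tilde m}$ be defined by all the relations $\beta=0$ and $\beta=\pm\beta'$ among these forms which hold at $(x,y)$. At any point of $E^\C$, the discarded terms still vanish, and the integrals which were grouped together still agree up to the same signs. Hence $F(sx')=\tilde F(sy')$ for all $(x',y')\in E^\C$. Only finitely many subspaces $E$ can arise.

For $(x',y')\in E$ we have $L(isx')=\exp[-s^2\{q(x')-\tilde q(y')\}/2]\,\tilde L(isy')$, so that $q(x')=\tilde q(y')$ by Lemma~\ref{lem-basic}(b). In particular $x'=0$ implies $y'=0$, and $E$ is the graph of a linear map with the stated properties.
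\end{proof}

From now on the two mechanisms are equal unless we say otherwise. For a subspace $W\subseteq\R^m$, define
\[
 \G(W)=\{g\in\mathrm{GL}(W):F(gx)=F(x)\text{ for all }x\in W\}.
\]
A real vector space is not a finite union of proper subspaces, so each $g\in\G(W)$ is a restriction of some $T_\alpha$. Thus $\G(W)$ is a finite group which preserves $q$ and $L$. By the invariance noted by \citet{WAAG23}, $\G(\R^m)$ contains every permutation matrix $P$ with $P\tau=\tau$ and $P\Gamma P\T=\Gamma$.

Let $G$ be a subgroup of $\G(W)$. We call a function $\lambda:\R^d\to W$ a \emph{spectral map} for $(W,G)$ if, for each $G$-invariant homogeneous polynomial $f$ on $W$, the function $f\circ\lambda$ is a homogeneous polynomial of the same degree, or zero. We say that $\lambda$ \emph{splits} if there is a linear map $B:\R^d\to W$ such that $\lambda(t)$ lies in the $G$-orbit of $Bt$ for every $t$. The model case is the vector of eigenvalues of a symmetric matrix depending linearly on $t$, with $G$ the group of all permutations.

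Recall that the invariant polynomials of a finite group separate its orbits in $W^\C$, and that each homomorphism from their algebra to $\C$ is evaluation at a point of $W^\C$ \citep[Chapter~7]{CLO15}. We can therefore extend $\lambda$ to a map $\C^d\to W^\C$ in such a way that each $f\circ\lambda$ is given by the same polynomial on all of $\C^d$.

Recall also that a real homogeneous polynomial $h$ is \emph{hyperbolic} in direction $\nu$ if $h(\nu)\ne0$ and $\zeta\mapsto h(z+\zeta\nu)$ has only real roots for every real $z$. \citet{Gar59} proved that the set of $z$ for which all these roots are negative is a convex cone, and that $h$ is hyperbolic in every direction in this cone. For the group of all permutations, the following lemma is due in substance to \citet{BGLS01} and \citet{Gur04}.

\begin{lemma}\label{lem-convex}
A spectral map $\lambda$ is locally bounded on $\C^d$. If $\psi:W\to\R$ is convex and $G$-invariant, then $\psi\circ\lambda$ is convex on $\R^d$, and $\psi\{\re\lambda(t+iu)\}\le\psi\{\lambda(t)\}$ for all $t,u\in\R^d$.
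\end{lemma}

\begin{proof}
For $a\in\R^m$, put $h_a(v,z)=\prod_{g\in G}\{v-a\T g\lambda(z)\}$. Its coefficients as a polynomial in $v$ are invariants evaluated at $\lambda(z)$, so $h_a$ is a homogeneous polynomial in $(v,z)$. It is monic in $v$, which gives local boundedness, and it is hyperbolic in direction $(1,0)$. Its cone is $\{(v,t):v>\mu_a(t)\}$, where $\mu_a(t)=\max_ga\T g\lambda(t)$.

By G\aa rding's theorem, $\mu_a$ is convex. Moreover, if $v>\mu_a(t)$ and $(v',u)$ is real, then
\[
 h_a(v+iv',t+iu)=i^{|G|}\,h_a\{(v',u)-i(v,t)\}\ne0 .
\]
It follows that $a\T\re\lambda(t+iu)\le\mu_a(t)$.

Now $a\mapsto\mu_a(t)$ is the support function of the convex hull $\mathcal K(t)$ of the orbit of $\lambda(t)$. Hence $\re\lambda(t+iu)\in\mathcal K(t)$, and $\lambda\{\theta t+(1-\theta)t'\}\in\theta\mathcal K(t)+(1-\theta)\mathcal K(t')$ for $0\le\theta\le1$. Both claims follow, because $\psi\le\psi\{\lambda(t)\}$ on $\mathcal K(t)$.
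\end{proof}

\begin{lemma}\label{lem-pos}
Let $N$ be entire on $\C^d$ and positive on $\R^d$, with $N(0)=1$ and $|N(t+iu)|\le N(t)$ for real $t,u$. Suppose that $K=\log N$ is convex and $K(t)-t\T Qt/2$ is concave on $\R^d$, where $Q$ is positive semi-definite. If $\Psi>0$ and $\tr(\Psi^{-1}Q)\le2/e$, then $M(t)=\exp(t\T\Psi t/2)N(t)$ is the moment generating function of a probability density.
\end{lemma}

\begin{proof}
We use Fourier inversion along a contour through the saddlepoint. Since $|M(t+iu)|\le M(t)\exp(-u\T\Psi u/2)$, Cauchy's theorem shows that the real function
\[
 f(y)=(2\pi)^{-d}\int_{\R^d}M(t+iu)\,e^{-(t+iu)\T y}\,du
\]
does not depend on $t\in\R^d$. Varying $t$, we see that $f$ decays faster than any exponential. Fourier inversion then gives $\int e^{t\T y}f(y)\,dy=M(t)$. It remains to show that $f\ge0$.

Given $y$, choose $t$ to minimize $t\T\Psi t/2+K(t)-t\T y$, so that $y=\Psi t+\nabla K(t)$. Then $f(y)$ is a positive multiple of $\E H(iX)$, where $X\sim\mathcal N_d(0,\Psi^{-1})$ and
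\[
 H(z)=N(t+z)\,e^{-z\T\nabla K(t)}/N(t).
\]
We have $H(0)=1$ and $\nabla H(0)=0$. For real $a,u$, the hypotheses give
\[
 |H(a+iu)|\le\exp\{K(t+a)-K(t)-a\T\nabla K(t)\}\le\exp(a\T Qa/2).
\]
Fix $u\in\R^d$, and put $\kappa=u\T Qu$ and $\gamma(\zeta)=H(\zeta u)$. For real $\theta$, Cauchy's estimate on circles centred at $i\theta$ yields
\[
 |\gamma''(i\theta)|\le\inf_{r>0}2r^{-2}e^{\kappa r^2/2}=e\kappa .
\]
By Taylor's formula, $|H(iu)-1|\le(e/2)\,u\T Qu$. Therefore $\E H(iX)\ge1-(e/2)\tr(\Psi^{-1}Q)\ge0$.
\end{proof}

These lemmas lead to the classification.

\begin{proposition}\label{main}
Fix any mechanism $(\tau,\Gamma)$ and any $d\ge2$.
\begin{itemize}
\item[(a)] A random vector $Y\in\R^d$ is weakly SUN with this mechanism if and only if its moment generating function is
\begin{equation}\label{wsun}
 M(t)=\exp\bigl(\xi\T t+\tfrac12t\T\Psi t\bigr)\,L\{\lambda(t)\},\qquad t\in\R^d,
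\end{equation}
where $\xi\in\R^d$, $\Psi>0$, and $\lambda$ is a spectral map for some subspace $W\subseteq\R^m$ and some subgroup $G$ of $\G(W)$.
\item[(b)] Every spectral map occurs. Specifically, define the symmetric matrix $Q$ by $t\T Qt=q\{\lambda(t)\}$. Then (\ref{wsun}) is a moment generating function whenever $\Psi>0$ and $\tr(\Psi^{-1}Q)\le2/e$.
\item[(c)] If $Y$ has moment generating function (\ref{wsun}), the following are equivalent:
\begin{itemize}
\item[(i)] $\lambda$ splits;
\item[(ii)] $Y$ is SUN with mechanism $(\tau,\Gamma)$;
\item[(iii)] $Y$ is SUN with some mechanism, of any latent dimension;
\item[(iv)] for every $2\times d$ matrix $A$ of rank $2$, the vector $AY$ is SUN, with a mechanism and a latent dimension which may depend on $A$.
\end{itemize}
\end{itemize}
\end{proposition}

\begin{proof}
(a) For real $s$, the points $\lambda(st)$ and $s\lambda(t)$ have the same invariants, and so lie in one orbit. Thus (\ref{wsun}) implies that $s\mapsto M(st)$ has the form (\ref{sun}), which proves the `if' part.

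Conversely, let $Y$ be weakly SUN. For each real $t\ne0$ there are $\xi_t\in\R$, $\sigma_t^2>0$ and $x_t\in\R^m$ with
\begin{equation}\label{ray}
 M(st)=\exp(s\xi_t+s^2\sigma_t^2/2)\,L(sx_t).
\end{equation}
In particular $M$ is finite everywhere. Near the origin, expand $\log M=\sum_k\kappa_k$ and $\log F=\sum_kc_k$ in homogeneous polynomials of degree $k$. Note that $x\sim y$ if and only if $c_k(x)=c_k(y)$ for all $k\ge3$. Consider the algebraic set
\[
 Z=\{(z,x)\in\C^d\times\C^m:c_k(x)=\kappa_k(z)\text{ for all }k\ge3\}.
\]
It contains $(t,x_t)$ for each real $t$, where $x_0=0$. By Lemma~\ref{lem-rigid}, any point of $Z$ above a real $t$ has the form $(t,T_\alpha x_t)$, and is therefore real.

We first choose a component of $Z$. By Lemma~\ref{lem-rigid}, the only common complex zero of $c_3,c_4,\dots$ is $0$. By the Nullstellensatz, the ideal they generate contains all monomials of some degree $n$. Induction on the degree shows that the monomials of degree less than $n$ generate $\C[x]$ as a module over $\C[c_3,c_4,\dots]$. Hence the coordinate ring of $Z$ is a finite module over $\C[z]$. The projection $Z\to\C^d$ thus takes algebraic subsets to algebraic subsets of the same dimension. Its image contains $\R^d$, so some irreducible component $Z_0$, of dimension $d$, maps onto $\C^d$. Like $Z$, this component is a cone.

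Let $W$ be the real span of the $x$-coordinates of the points of $Z_0$ above $\R^d$, and put $G=\G(W)$. These points are Zariski dense in $Z_0$, since their closure maps onto $\C^d$. So $Z_0\subseteq\C^d\times W^\C$. If $W'$ is a proper subspace of $W$, then $Z_0\cap\{\C^d\times(W')^\C\}$ is a proper algebraic subset of $Z_0$, and its image in $\C^d$ has dimension less than $d$. Remove these images from $\C^d$ for all the proper subspaces of $W$ in the finite list
\[
 W\cap W_\alpha,\qquad W\cap T_\alpha(W\cap W_\alpha).
\]
Let $z$ be a remaining point, and let $(z,x),(z,y)\in Z_0$. Then $y=T_\alpha x$ for some $\alpha$. Since $x\in(W\cap W_\alpha)^\C$, we have $W\subseteq W_\alpha$. Since $y\in(W\cap T_\alpha W)^\C$, we have $T_\alpha W=W$. Hence $T_\alpha$ restricts to an element of $G$, and the fibre of $Z_0$ above $z$ lies in one $G$-orbit.

Next, let $f$ be a homogeneous $G$-invariant polynomial on $W$. By finiteness, the image of $Z_0$ under $(z,x)\mapsto(z,f(x))$ is an irreducible hypersurface whose equation is monic in the last variable. Its degree in that variable is the number of points in a generic fibre, which we have just shown to be one. So $f(x)$ equals a polynomial in $z$ on all of $Z_0$. Because $Z_0$ is a cone, this polynomial is zero or homogeneous of the same degree as $f$. Any choice of $\lambda(t)$ with $(t,\lambda(t))\in Z_0$ is therefore a spectral map.

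Finally, $x_t\sim\lambda(t)$, so Lemma~\ref{lem-rigid} allows us to replace $x_t$ by $\lambda(t)$ in (\ref{ray}). Comparing terms of degrees $1$ and $2$ in the logarithms gives
\[
 \xi_t=\kappa_1(t)-c_1\{\lambda(t)\},\qquad
 \sigma_t^2=2\kappa_2(t)-2c_2\{\lambda(t)\}-q\{\lambda(t)\}.
\]
As $c_1$, $c_2$ and $q$ are $G$-invariant on $W$, these are a linear form and a positive definite quadratic form in $t$. This proves (\ref{wsun}).

(b) The homogeneous Taylor terms $L_k$ of $L$ are $G$-invariant on $W$. Hence $N=L\circ\lambda=\sum_kL_k\circ\lambda$ is a series of polynomials. It converges locally uniformly on $\C^d$, since $\lambda$ is locally bounded, so $N$ is entire. Lemma~\ref{lem-convex} with $\psi=\log L$ shows that $\log N$ is convex and that
\[
 |N(t+iu)|\le L\{\re\lambda(t+iu)\}\le N(t).
\]
With $\psi=-\log F$, it shows that $\log N(t)-t\T Qt/2=\log F\{\lambda(t)\}$ is concave. Lemma~\ref{lem-pos} now applies.

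(c) The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv) follow from (\ref{sun}).

Assume (iii), with a second mechanism and a matrix $\tilde B$. Apply Lemma~\ref{lem-rigid} with the roles of the mechanisms exchanged. For each real $t$ there is then an $\alpha$ such that $\tilde Bt\in W_\alpha$ and $\lambda(t)=T_\alpha\tilde Bt$. One index $\alpha$ serves for a Zariski dense set of $t$. This set spans $\R^d$, so $B=T_\alpha\tilde B$ is defined on $\R^d$ and takes values in $W$. For each invariant $f$, the polynomials $f\circ\lambda$ and $f\circ B$ agree on this set, and hence everywhere. Since invariants separate orbits, (i) holds.

Assume (iv). By the previous paragraph, $\lambda$ splits on every plane through the origin. The set $\{(t,g\lambda(t)):t\in\R^d,\ g\in G\}$ is real algebraic and projects onto $\R^d$. It therefore contains the graph of a semi-algebraic function $\lambda_0$, and such a function is analytic on some open ball \citep{BCR98}. Each segment of this ball lies in a plane through the origin. Along the segment, $\lambda_0$ agrees at each point with one of finitely many linear maps, and so, by analyticity, with one of them throughout. Thus $\lambda_0(t)=b+Bt$ on the ball. For each homogeneous invariant $f$, we obtain the polynomial identity $f\{\lambda(t)\}=f(b+Bt)$. Its terms of degree $\deg f$ give $f\circ\lambda=f\circ B$, and (i) follows.
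\end{proof}

We say that the \emph{characterization holds} for $(\tau,\Gamma)$ in dimension $d$ if every weakly SUN vector in $\R^d$ with this mechanism is SUN.

\begin{corollary}\label{cor-crit}
For any $d\ge2$, the characterization holds if and only if $\G(W)$ is trivial for every subspace $W\subseteq\R^m$. In particular, it fails if $P\tau=\tau$ and $P\Gamma P\T=\Gamma$ for some permutation matrix $P\ne I_m$.
\end{corollary}

\begin{proof}
For a trivial group, every linear form is invariant, so every spectral map is linear.

Suppose instead that $g\in\G(W)$ is not the identity. It has finite order and is orthogonal for $q$. So it has an invariant line or plane $W_0$, which we identify with $\R$ or $\C$, on which it acts as multiplication by a primitive $n$th root of unity; here $n=2$ for a line and $n\ge3$ for a plane. Let $G$ be the cyclic group that $g$ generates on $W_0$. Its invariants are generated by $|x|^2$ and the real and imaginary parts of $x^n$. Write $\zeta=t_1+it_2=re^{i\theta}$ with $0\le\theta<2\pi$, and put
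\[
 \lambda(t)=r\,e^{i(1-2/n)\theta}\in W_0 .
\]
Then $|\lambda|^2=\zeta\bar\zeta$ and $\lambda^n=\zeta^{n-1}\bar\zeta$, so $\lambda$ is a spectral map. It does not split, because $\zeta^{n-1}\bar\zeta$ is not the $n$th power of a linear form. Proposition~\ref{main} provides a weakly SUN vector which is not SUN.
\end{proof}

\section{Further Results and Special Cases}\label{sec-further}

\subsection{Constraints which restore the characterization}

\citet{WAAG23} suggest two ways of fixing the labels: a strict ordering of the components of $\tau$, and an ordering based on distinct eigenvalues of $\Gamma$. Distinct eigenvalues do not restore the characterization. Indeed, for $m=2$ and $\tau=0$, Corollary~\ref{cor-crit} shows that it fails for every $\Gamma$. The first suggestion does restore it, as we now show.

Write $C_i=C_{\{i\}}$ and $p_i=C_i(\tau)>0$. For a letter $\ell$ with non-zero slope, put
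\[
 D_\ell(x;s)=\sum_{i:\,(\tau_i,x_i)=\ell}C_i(\tau+sx)-\sum_{i:\,(\tau_i,x_i)=-\ell}C_i(\tau+sx).
\]
By (\ref{rec}), the derivative of $\Phi_m(\tau+sx;\Gamma)$ is $\sum_\ell k_\ell(s)D_\ell(x;s)$, with one letter taken from each opposite pair. Each $D_\ell$ is a linear combination of the $J_w$, and the $k_\ell$ have distinct exponents. Lemmas~\ref{lem-ind} and~\ref{lem-rigid} therefore give
\begin{equation}\label{first}
 x\sim y\quad\Longrightarrow\quad D_\ell(x;s)=D_\ell(y;s)\quad\text{for all such }\ell\text{ and all }s .
\end{equation}

\begin{corollary}\label{cor-order}
The characterization holds in every dimension in each of the following cases:
\begin{itemize}
\item[(a)] the components of $\tau$ are distinct, and $\Gamma$ is arbitrary;
\item[(b)] $\tau=0$, $m\ge3$, and $\Gamma$ lies outside a certain set of Lebesgue measure zero.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Let $g\in\G(W)$. Take $x\in W$ such that $x$ and $y=gx$ have no zero coordinates, apart from those which vanish on all of $W$. Such $x$ are dense in $W$, so it is enough to prove that $y=x$.

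Suppose that $x_i\ne y_i$; then both are non-zero. Apply (\ref{first}) with $\ell=(\tau_i,x_i)$. The first sum in $D_\ell$ has the single term $i$ for $x$, and is empty for $y$. The second sum can contain only an index $j$ with $\tau_j=-\tau_i$, and there is at most one such index. Since $p_i>0$, equality at $s=0$ forces this term to be present for $x$ and absent for $y$. Thus $x_j=-x_i$, so that $j\neq i$, and $C_i(\tau+sx)=C_j(\tau+sx)$ for all $s$. Exchanging $x$ and $y$ also gives $y_j=-y_i$.

It follows that $y-x$ is a linear combination of the differences $e_i-e_j$ of unit vectors over such pairs. For each pair,
\[
 (\partial_i-\partial_j)\Phi_m(\tau+x;\Gamma)=\phi(\tau_i+x_i)\{C_i(\tau+x)-C_j(\tau+x)\}=0 .
\]
Hence $(y-x)\T\nabla F(x)=0$. Strict concavity of $\log F$ gives $F(y)<F(x)$, a contradiction.

(b) Suppose that there is no non-trivial integer relation $\sum_in_ip_i=0$. Then (\ref{first}) at $s=0$ shows that $x\sim y$ implies $x=y$, so all the groups $\G(W)$ are trivial. The $p_i$ are analytic on the convex set of positive definite correlation matrices. It thus suffices to check that no such relation holds identically. Let $\rho=\Gamma_{jk}$ be the only non-zero correlation. Then $p_j=p_k=2^{1-m}$, while $p_i=2^{1-m}\{1+(2/\pi)\arcsin\rho\}$ for all other $i$. An identical relation gives $n_j+n_k=0$ for all $j\ne k$, and is trivial because $m\ge3$.
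\end{proof}

Part (a) includes $m=1$, and so recovers the skew-normal characterization. When $\Gamma$ is an equicorrelation matrix, for instance $I_m$, Corollaries~\ref{cor-crit} and~\ref{cor-order} show that the characterization holds exactly when the $\tau_i$ are distinct.

In general, the criterion of Corollary~\ref{cor-crit} cannot be reduced to permutations. Take a block of three latent variables with truncation vector $(1,1,0)\T$ and correlations $\Gamma_{12}=0$, $\Gamma_{13}=-\Gamma_{23}=r$, where $0<r<2^{-1/2}$. Since $(U_2,U_1,-U_3)$ is distributed as $(U_1,U_2,U_3)$, we have $\Pr(U_1\le v,U_2\le v,U_3\le0)=\Phi(v)^2/2$. Now join two independent blocks with different values of $r$. No non-trivial permutation preserves this mechanism. Nevertheless $F(a,a,0,b,b,0)$ is symmetric in $(a,b)$, and the characterization fails.

\subsection{Exchangeable latent variables and hyperbolic polynomials}

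Suppose that $m\ge2$, that the $\tau_i$ are equal, and that all latent correlations equal $\rho$, with $-1/(m-1)<\rho<1$. This is the mechanism of the first sub-model of \citet{WAAG23}, here with unrestricted skewness parameters. Let $\mathcal H_{d,m}$ be the set of real homogeneous polynomials $h(v,t)$ of degree $m$ on $\R\times\R^d$ which are monic in $v$ and hyperbolic in direction $(1,0)$. Write $\lambda_h(t)$ for the vector of roots of $h(\cdot,t)$, in any order.

\begin{corollary}\label{cor-hyp}
For this mechanism, $Y$ is weakly SUN if and only if its moment generating function is (\ref{wsun}) with $\lambda=\lambda_h$ for some $h\in\mathcal H_{d,m}$. The polynomial $h$ is determined by the distribution of $Y$, and every $h\in\mathcal H_{d,m}$ occurs. The vector $Y$ is SUN if and only if $h$ is a product of real linear factors.
\end{corollary}

\begin{proof}
We claim that real vectors $x\sim y$ differ by a permutation. For $b\ne0$, let $n_\pm$ count the coordinates of $x$ equal to $\pm b$, and take $\ell=(\tau_1,b)$. If $\tau_1\ne0$, then $D_\ell(x;0)=p_1n_+$, and (\ref{first}) proves the claim. If $\tau_1=0$, then $D_\ell(x;0)=p_1(n_+-n_-)$, and (\ref{rec}) gives
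\[
 \partial_sD_\ell(x;0)=c\Bigl[(n_+-n_-)\sum_jx_j-\{1+(m-1)\rho\}\,b\,(n_++n_-)\Bigr],
\]
where $c>0$ depends only on the mechanism. Also $\sum_jx_j=\sum_jy_j$, as we see by differentiating $F(sx)=F(sy)$ at $0$. So $n_+$ and $n_-$ are the same for $x$ and $y$, and the claim again follows.

By the claim, symmetric polynomials are invariant under every $\G(W)$. Any spectral map $\lambda$ therefore yields a member $h(v,t)=\prod_j\{v-\lambda_j(t)\}$ of $\mathcal H_{d,m}$, and $L\circ\lambda=L\circ\lambda_h$. The claim also gives uniqueness of $h$. Conversely, each $\lambda_h$ is a spectral map for $\R^m$ and the group of all permutations, and it splits exactly when $h$ is a product of real linear factors. Proposition~\ref{main} completes the proof.
\end{proof}

By \citet{Nui68}, $\mathcal H_{d,m}$ has non-empty interior in an affine space of dimension $\binom{d+m}{m}-1$. The products of linear factors depend on only $md$ parameters. For $d,m\ge2$, almost every $h$ therefore gives distributions which are not SUN. When $m=2$, the roots are $a\T t\pm(t\T\Sigma t)^{1/2}$ with $\Sigma$ positive semi-definite, and the SUN case is $\operatorname{rank}\Sigma\le1$. This proves the assertion made about (\ref{ex}).

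For a larger class of examples, take $\tau=0$, $\Gamma=I_m$ and real symmetric $m\times m$ matrices $A_1,\dots,A_d$. The polynomial $h(v,t)=\det(vI_m-\sum_jt_jA_j)$ leads to
\begin{equation}\label{det}
 M(t)=\exp\bigl\{\xi\T t+\tfrac12t\T(\Psi+Q)t\bigr\}\,\det\{2\Phi(t_1A_1+\dots+t_dA_d)\},\qquad Q_{jk}=\tr(A_jA_k),
\end{equation}
where $\Phi$ is applied as a matrix function. Symmetric matrices commute if and only if the eigenvalues of their linear combinations can be labelled linearly \citep{MT52}. So a distribution of the form (\ref{det}) is SUN exactly when the $A_j$ commute. For $d=2$, every member of $\mathcal H_{2,m}$ is such a determinant \citep{HV07,LPR05}. Hence (\ref{det}) covers all bivariate weakly SUN distributions with this mechanism.

Transforms which are products over eigenvalues also occur for unitarily invariant random matrices, where positivity rests on P\'olya frequency functions \citep{OV96,FKK21}. Proposition~\ref{main}(b) requires neither a product form nor a matrix representation.

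\subsection{The role of the normal component}

Example (\ref{ex}) exists for every $\Psi>0$, but some restriction on $\Psi$ is needed in Proposition~\ref{main}(b). Take $m=2$, $\tau=0$, $\Gamma=I_2$ and $\lambda(t_0,t')=(t_0+\|t'\|,\,t_0-\|t'\|)\T$ with $t'\in\R^4$. Suppose that (\ref{wsun}) were a moment generating function for a sequence $\Psi\to0$. Then $L\circ\lambda$ would be that of a vector $(R,X)\in\R\times\R^4$ whose distribution is invariant under rotations of $X$, with $(R,X_1)$ distributed as $(|U_1|+|U_2|,\,|U_1|-|U_2|)$. It follows that $\|X\|\le R$ almost surely. Comparison with the uniform distribution on the unit sphere of $\R^4$ gives $\Pr\{X_1>(1-\varepsilon)R\}=O(\varepsilon^{3/2})$ as $\varepsilon\to0$. But this probability equals $(2/\pi)\arctan\{\varepsilon/(2-\varepsilon)\}$, a contradiction.

\section{Discussion}

The permutation invariance of the SUN family affects model checking as well as estimation. Consider the mechanism $\tau=0$, $\Gamma=I_m$ with $m\ge2$, used for instance by \citet{GA12}. Every linear combination of the data may follow this model exactly while the joint distribution lies outside the whole SUN family. At the population level, Proposition~\ref{main}(c) shows that bivariate projections reveal the discrepancy, and Corollary~\ref{cor-order} shows that it cannot arise with fixed, strictly ordered truncation parameters.

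Two matters are left open. We have not determined the exact set of matrices $\Psi$ admissible for a given spectral map; the bound in Proposition~\ref{main}(b) is only sufficient. We have also kept the mechanism common to all linear combinations, as it is for a SUN vector. The counterexamples remain valid if the mechanism may vary with the direction, but the classification and the positive results would need a further argument.

\end{document}
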